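\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\tn}{\textnormal}
\DeclareMathOperator{\D}{dom}
\DeclareMathOperator{\E}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Uniqueness and stability]{Equivalence of uniqueness and stability for convex Hamilton-Jacobi-Bellman equations with infinite horizon}
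\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study lower semicontinuous solutions of the infinite horizon Hamilton-Jacobi-Bellman equation with an arbitrary closed state constraint. The Hamiltonian is measurable in time and convex in the gradient. It satisfies integrability bounds and a structure condition in the state, and it may grow superlinearly. When the problem is solvable, we prove that three properties are equivalent: uniqueness among solutions that are bounded below and have a one-sided regularity in time; epigraphical stability of the value function; and approximability of the value by interior trajectories. Stability refers to perturbations of the Hamiltonian that converge weakly in time and to perturbations of the constraint in space-time, both compatible with the terminal condition. The uniqueness and stability results of Misztela and Plaskacz follow as special cases.
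\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $H(t,x,p)$ be a Hamiltonian convex in $p$, let $H^*(t,x,\cdot)$ be its Legendre-Fenchel conjugate, and let $\Omega\subset[0,\infty)\times\R^N$ be closed. The value function
\begin{equation}\label{value}
V(t_0,x_0)=\inf\Big\{\int_{t_0}^\infty H^*(t,x(t),\dot x(t))\,dt\;\Big|\;x(t_0)=x_0,\ (t,x(t))\in\Omega\ \tn{for}\ t\geq t_0\Big\},
\end{equation}
where $x(\cdot)$ is locally absolutely continuous, is the natural candidate for a solution of the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
-W_t+H(t,x,-W_x)=0\quad\tn{in}\quad\Omega
\end{equation}
with the terminal condition
\begin{equation}\label{term}
\lim\nolimits_{\,t\to\infty}\,\sup\nolimits_{\,x\in\D W(t,\cdot)}|W(t,x)|=0.
\end{equation}

Lower semicontinuous solutions of convex equations go back to E. N. Barron and R. Jensen \cite{BJ} and to H. Frankowska \cite{F}. Data measurable in time were treated in \cite{FPR}, and state constraints with an outward pointing condition in \cite{FP,FM}. On a finite horizon, the growth assumptions on $H$ were weakened in \cite{DF,G,M,PQ}. For $\Omega=[0,\infty)\times A$, V. Basco and H. Frankowska \cite{BF} solved \eqref{hjb}--\eqref{term} when $H$ comes from a control system with bounded sets of velocities and costs; see also \cite{Ba}. Stability on a finite horizon was obtained by H. Sedrakyan \cite{Se} under an inward pointing condition. G. Barles \cite{Bar} showed that viscosity solutions are stable when the equations converge only weakly in time.

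The work closest to ours is that of A. Misztela and S. Plaskacz \cite{MP}. Under a list of hypotheses $\tn{(h)}''_H$ they represent $H$ by a control system. With an outward pointing condition $\tn{(OPC)}_H$ they deduce uniqueness from \cite{BF}, see \cite[Thm. 4.7]{MP}. They also prove that the value functions $V_n$ lower epi-converge to $V$ when $H_n(t,\cdot,\cdot)\to H(t,\cdot,\cdot)$ locally uniformly for every $t$, provided that $A$ is viable and backward invariant for all these Hamiltonians and the costs have common integrable bounds \cite[Thm. 5.12]{MP}. These results have two restrictions. First, a representation of the required kind exists only if $H^*(t,x,\cdot)$ is bounded on a bounded effective domain \cite[Thm. 3.1]{MP}, which excludes quadratic Hamiltonians. Second, backward invariance fails already for $H=|p|$ on a ball, so the stability theorem leaves out basic problems covered by the uniqueness theorem.

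In this paper we remove both restrictions and determine exactly when uniqueness and stability hold. We work with $H$ directly and construct no representation. Our hypotheses $\tn{(a)}_H$ consist of integrability bounds and one structure condition in $x$. They follow from $\tn{(h)}''_H$ and allow any growth in $p$. Solutions are bounded below, and their domains contain that of $V$ for large times. They are defined by subdifferentials alone, and the absolute continuity of the epigraph required in \cite{BF,MP} is replaced by a weaker condition, which is one-sided at the boundary. Under $\tn{(a)}_H$, for every closed $\Omega$, the problem is solvable if and only if $V$ satisfies \eqref{term}. In that case our main result, Theorem \ref{main}, states that the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $V$ is the only solution;
\item $V_n$ epi-converges to $V$ whenever $H_n\to H$ weakly in time, $\Omega_n\to\Omega$, and the $V_n$ are compatible with the terminal condition;
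\item the value can be approximated along trajectories in the interior of $\Omega$.
\end{enumerate}
In (ii) the sets $\Omega_n$ may depend on time even when $\Omega$ does not, and no boundary condition is imposed on $H_n$. For $\Omega=[0,\infty)\times A$, property (iii) holds under a weak form of $\tn{(OPC)}_H$ if the epigraph of $H^*$ is sub-Lipschitz in $x$. It also holds if $A=\cl\inte A$ is backward invariant and $V$ is finite, which decides the question of uniqueness left open in \cite[Ex. 5.13]{MP}. Under (iii), or under backward invariance, Theorem \ref{stab} gives a criterion for a single sequence with uniformly small tails: the value functions epi-converge if and only if their domains approximate that of $V$ for large times. This contains \cite[Thm. 5.12]{MP}.

Several ideas come from earlier work. Differentiating in time the distance between a reachable set and an epigraph is the method of \cite{FPR}. Our approximating trajectories are built by the extremal aiming of N. N. Krasovskii and A. I. Subbotin \cite{KS}. Rescaling by a factor close to one is a standard device for convex Hamiltonians, see e.g. \cite{DL}. The correction of velocities near the boundary follows \cite{FM}. For stationary equations, the link between uniqueness and the comparison of open and closed constraints appears in P. Soravia \cite{So}.

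Section \ref{s2} fixes the notation. Section \ref{s3} contains the hypotheses and the results on trajectories. Existence and uniqueness are treated in Section \ref{s4}, and stability and the main theorem in Section \ref{s5}.

\section{Preliminaries}\label{s2}

\noindent We write $\B(x,r)$ for closed balls, $\B=\B(0,1)$, and $r^+=\max\{r,0\}$. The interior $\inte\Omega$ is taken relative to $[0,\infty)\times\R^N$. Functions on $\Omega$ are extended by $+\infty$. The set where $W$ is finite is $\D W$, and $\partial W$ is the Fr\'echet subdifferential. The supremum in \eqref{term} over the empty set is $0$. A curve defined on a compact interval is extended by its end values whenever we speak of uniform convergence.

A sequence $W_n$ \emph{epi-converges} to $W$ if, at every $\zeta\in[0,\infty)\times\R^N$, we have $\liminf W_n(\zeta_n)\geq W(\zeta)$ for all sequences $\zeta_n\to\zeta$, and $\limsup W_n(\zeta_n)\leq W(\zeta)$ for at least one. The \emph{upper epi-limit} at $\zeta$ is the least value of $\limsup W_n(\zeta_n)$ over such sequences. It is a lower semicontinuous function of $\zeta$. A nonincreasing sequence epi-converges to the lower semicontinuous envelope of its infimum. For these facts see \cite[Chap. 7.B]{RW}.

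Given $\Lambda,\beta>0$, a \emph{$(\Lambda,\beta)$-well} is a function $\psi\in C^1(\R^N;[0,\infty))$ with $\psi(0)=0$ such that
\begin{equation}\label{well}
\psi(z)=\Lambda+1\ \ \tn{if}\ |z|\geq\beta/2,\qquad (1+|\nabla\psi(z)|)\,|z|\leq\beta\ \ \tn{if}\ |z|\leq\beta/2.
\end{equation}
To obtain one, take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $\psi(z)=(\Lambda+1)\chi\big(\alpha\ln(\beta/(2|z|))\big)$. Then $|z||\nabla\psi(z)|\leq\alpha(\Lambda+1)\|\chi'\|_\infty$, so a small $\alpha>0$ suffices.

\begin{Lem}\label{real}
Let $m:[a,b]\to\R\cup\{+\infty\}$, $G\in L^1(a,b)$ and $m(a)+\int_a^bG^+<M<\infty$. Assume that
\begin{enumerate}[label=\tn{\textbf{(\roman*)}}]
\item for every $\e>0$ there is $\delta>0$ such that $\sum_i[m(s_i)-m(t_i)]^+\leq\e$ for all finite families of non-overlapping intervals $[t_i,s_i]$ of total length less than $\delta$ with $m(t_i)<M$;
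\item $m'(t)\leq G(t)$ for almost all $t$ at which $m(t)<M$ and $m$ is differentiable.
\end{enumerate}
Then $m(b)\leq m(a)+\int_a^bG$.
\end{Lem}

\begin{proof}
Suppose that $m<M$ on $[a,\tau]$. By (i), the positive variation of $m$ is absolutely continuous there, so $m$ is the sum of an absolutely continuous function and a nonincreasing one. Hence $m(\tau)-m(a)\leq\int_a^\tau m'\leq\int_a^\tau G$. Let $2\e=M-m(a)-\int_a^bG^+$ and take $\delta$ from (i). Since $m(\tau)\leq M-2\e$, we get $m<M$ on $[a,\min\{\tau+\delta/2,b\}]$. Starting from $\tau=a$, we reach $\tau=b$ in finitely many steps.
\end{proof}

\section{Trajectories of Convex Hamiltonian}\label{s3}

\noindent We consider Hamiltonians $H:[0,\infty)\times\R^N\times\R^N\to\R$ with the following three properties, denoted together by $\tn{(a)}_H$.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(a1)}] $H$ is measurable in $t$, continuous in $(x,p)$ and convex in $p$. For every $R>0$ the function $h_R(t)=\max\{|H(t,x,p)|\mid x,p\in R\B\}$ is locally integrable on $[0,\infty)$.
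\item[\textbf{(a2)}] There are nonnegative $\phi\in L^1([0,\infty))$ and $c\in L^1_{\rm loc}([0,\infty))$ such that $H(t,x,0)\leq\phi(t)$, and $H(t,x,p)\leq c(t)$ whenever $(1+|x|)|p|\leq1$.
\item[\textbf{(a3)}] For all $\rho,\e>0$ there are $\mu\in[1,1+\e]$, $\beta>0$ and $g\geq0$ with $\int_0^\rho g\leq\e$ such that
$$\mu H(t,x,p)\leq H(t,y,\mu p)+g(t)$$
whenever $t\in[0,\rho]$, $x,y\in\rho\B$ and $(1+|p|)|x-y|\leq\beta$.
\end{enumerate}
In (a3) the number $\beta$ can always be decreased. Replacing $p$ by $p/\mu$, we obtain for the same $t,x,y,p$ and all $v\in\R^N$
\begin{equation}\label{dual}
\langle p,v\rangle-H(t,y,p)\leq\mu H^*(t,x,v)+g(t).
\end{equation}
Put $E(t,x)=\E H^*(t,x,\cdot)$. A convenient sufficient condition for (a3) is the following sub-Lipschitz condition, of the type introduced in \cite{LR}.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(LR)}] For every $\rho>0$ there are $\kappa\geq0$ and a nonnegative $k\in L^1(0,\rho)$ such that $\dist(u,E(t,y))\leq(k(t)+\kappa|u|)|x-y|$ for $t\in[0,\rho]$, $x,y\in\rho\B$, $u\in E(t,x)$.
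\end{enumerate}

\begin{Prop}\label{hyp}
Conditions \tn{(a1)} and \tn{(LR)} imply \tn{(a3)}. The hypotheses $\tn{(h)}''_H$ of \cite{MP} imply $\tn{(a)}_H$ and \tn{(LR)}.
\end{Prop}

\begin{proof}
We may assume $\rho\geq1$ and $\e\leq1$. Put $\mu=1+4\kappa\beta$ and $g=2\beta(k+3\kappa h_\rho)$, with $\beta$ so small that $\mu\leq1+\e$ and $\int_0^\rho g\leq\e$. Let $L=H^*(t,x,v)<\infty$ and $u=(v,L)$. Since $|v|\leq L+h_\rho(t)$ and $L\geq-h_\rho(t)$, we have $|u|\leq2L+3h_\rho(t)$. If $(1+|p|)|x-y|\leq\beta$, then
$$H(t,y,\mu p)\geq\mu\langle p,v\rangle-L-(1+\mu|p|)\dist(u,E(t,y))\geq\mu(\langle p,v\rangle-L)-g(t).$$
Taking the supremum over $v$ gives (a3).

Under $\tn{(h)}''_H$, the function $H(t,x,\cdot)$ is Lipschitz with constant $c(t)(1+|x|)$, where $c$ is locally integrable. The same quantity bounds $|H(t,x,0)|$, and $H(t,x,0)$ is bounded above by an integrable function of $t$. This gives (a1) and (a2). Condition (LR) with $\kappa=0$ is \cite[Cor. 3.4 (M7)]{MP}.
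\end{proof}

From now on $H$ satisfies $\tn{(a)}_H$, and $\Phi=\int_0^\infty\phi$. A \emph{trajectory} of $H$ on $[a,b]$ is an absolutely continuous function $x$ with
$$J_a^b(x):=\int_a^bH^*(t,x(t),\dot x(t))\,dt<\infty.$$
We put $J_b^a=-J_a^b$. A trajectory is \emph{feasible} if its graph lies in $\Omega$, and \emph{interior} if its graph lies in $\inte\Omega$. Since $H^*\geq-\phi$, the integral of $H^*(t,x,\dot x)$ over any measurable subset of $[a,b]$ lies between $-\Phi$ and $J_a^b(x)+\Phi$. Fenchel's inequality gives
\begin{equation}\label{coer}
R|v|\leq H^*(t,x,v)+h_R(t)\qquad\tn{for}\ |x|\leq R.
\end{equation}
It also gives $|v|/(1+|x|)\leq H^*(t,x,v)+c(t)$, so every trajectory satisfies
\begin{equation}\label{bound}
\ln(1+|x(t)|)\leq\ln(1+|x(a)|)+J_a^b(x)+\Phi+\textstyle\int_a^bc\qquad\tn{for}\ t\in[a,b].
\end{equation}

For a continuous function $P(t,y)$, a \emph{$P$-extremal} is a solution of $\dot y\in\partial_pH(t,y,P(t,y))$. The right-hand side has nonempty compact convex values, is measurable in $t$ and is upper semicontinuous in $y$. As long as $|y|\leq R$ and $|P|\leq R$, we have
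\begin{equation}\label{extr}
|\dot y|\leq2h_{R+1}(t),\qquad H^*(t,y,\dot y)=\langle P,\dot y\rangle-H(t,y,P).
\end{equation}
By the existence theorem for such inclusions \cite[\S5]{De}, a $P$-extremal issues from every point, forward and backward in time, and continues as long as it stays bounded. By \eqref{extr} it is a trajectory.

Call $t>0$ \emph{regular} if, for every $R\in\N$, it is a Lebesgue point of the map $s\mapsto H(s,\cdot,\cdot)$ with values in the separable Banach space $C(R\B\times R\B)$. By (a1), almost every $t$ is regular.

\begin{Lem}\label{leb}
Let $t$ be regular and $z,p\in\R^N$.
\begin{enumerate}[label=\tn{\textbf{(\roman*)}}]
\item For every $\e>0$ there is $\theta>0$ such that, if $t\in[a,b]$, $b-a\leq\theta$ and $x:[a,b]\to\B(z,\theta)$ is a trajectory, then $\Delta=x(b)-x(a)$ satisfies
$$\langle p,\Delta\rangle-J_a^b(x)+\theta|\Delta|\leq(b-a)(H(t,z,p)+\e).$$
\item If $x$ is a $p$-extremal with $x(t)=z$, then $|x(s)-z|=O(|s-t|)$ and
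$$\langle p,x(s)-z\rangle-J_t^s(x)=(s-t)H(t,z,p)+o(|s-t|)\quad\tn{as}\ s\to t.$$
\end{enumerate}
\end{Lem}

\begin{proof}
Choose $q\in\B(p,\theta)$ with $\langle q,\Delta\rangle=\langle p,\Delta\rangle+\theta|\Delta|$. By Fenchel's inequality, the left-hand side in (i) is at most $\int_a^bH(s,x(s),q)\,ds$. As $t$ is regular, replacing $H(s,\cdot,\cdot)$ by $H(t,\cdot,\cdot)$ changes this integral by $o(b-a)$, uniformly in $x$ and $q$. The continuity of $H(t,\cdot,\cdot)$ now gives (i). Assertion (ii) follows in the same way from \eqref{extr}.
\end{proof}

\begin{Def}\label{conv}
We write $H_n\rightharpoonup H$ if the following two conditions hold.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(c1)}] Each $H_n$ satisfies $\tn{(a)}_{H_n}$ with the same $\phi$ as $H$. For every $R$, the corresponding functions $h_{n,R}$, $n\in\N$, are uniformly integrable on bounded intervals.
\item[\textbf{(c2)}] $\int_a^bH_n(t,x_n(t),p_n(t))\,dt\to\int_a^bH(t,x(t),p(t))\,dt$ whenever continuous functions $(x_n,p_n)$ converge to $(x,p)$ uniformly on an interval $[a,b]$.
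\end{enumerate}
For closed sets $\Omega_n\subset[0,\infty)\times\R^N$ we write $\Omega_n\to\Omega$ if all cluster points of sequences $\zeta_n\in\Omega_n$ lie in $\Omega$, and every compact subset of $\inte\Omega$ lies in $\Omega_n$ for large $n$.
\end{Def}

The function $c$ in (a2) and the data in (a3) may depend on $n$. Given (c1), condition (c2) follows by Vitali's theorem from locally uniform convergence of $H_n(t,\cdot,\cdot)$ for almost every $t$. It also allows rapid oscillations in time. We denote by $J_n(y)$ the cost of a trajectory $y$ of $H_n$ over its whole interval of definition. The next two lemmas apply in particular to $H_n\equiv H$. The first is a version of Tonelli's theorem, comp. \cite[Lem. 5.1]{MP}.

\begin{Lem}\label{comp}
Let $H_n\rightharpoonup H$ and let $x_n$ be trajectories of $H_n$ on $[a_n,b_n]$, where $a_n\to a$ and $b_n\to b$. Assume that $x_n(a_n)$ is bounded and $J_n(x_n)\leq\eta$. Then, along a subsequence, $x_n$ converges uniformly to a trajectory $x$ of $H$ on $[a,b]$, and $J_a^b(x)\leq\liminf J_n(x_n)$.
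\end{Lem}

\begin{proof}
Suppose first that the $x_n$ are uniformly bounded. For large $R$ and measurable $S$, \eqref{coer} gives $R\int_S|\dot x_n|\leq\eta+\Phi+\int_Sh_{n,R}$. Hence the $\dot x_n$ are uniformly integrable, and a subsequence of $x_n$ converges uniformly to an absolutely continuous $x$. For a step function $p(\cdot)$, Fenchel's inequality, (c1) and (c2) yield
$$\int_a^b\big[\langle p(t),\dot x(t)\rangle-H(t,x(t),p(t))\big]dt\leq\liminf J_n(x_n).$$
By dominated convergence this holds for every bounded measurable $p(\cdot)$. Fix a dense sequence in $\R^N$, and let $p_i(t)$ maximize the integrand among its first $i$ terms. The integrands increase to $H^*(t,x(t),\dot x(t))$, and monotone convergence gives the assertion.

It remains to prove boundedness. By \eqref{bound} there is $\rho>\sup_n|x_n(a_n)|$ with the following property: no trajectory of $H$ on a subinterval of $[a,b]$, with cost at most $\eta+\Phi$ and initial norm at most $\sup_n|x_n(a_n)|$, reaches the sphere of radius $\rho$. If infinitely many $x_n$ reached this sphere, we could stop them at the first hitting time. The first part of the proof would then produce such a trajectory.
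\end{proof}

The second lemma replaces Filippov's theorem. It needs no modulus of continuity in $x$ common to the $H_n$.

\begin{Lem}\label{track}
Let $H_n\rightharpoonup H$, let $x$ be a trajectory of $H$ on $[a,b]$, $a<b$, and let $(b_n,z_n)\to(b,x(b))$. Then for large $n$ there are trajectories $y_n$ of $H_n$ on $[a,b_n]$ such that
$$y_n(b_n)=z_n,\qquad y_n\to x\ \tn{uniformly},\qquad\limsup J_n(y_n)\leq J_a^b(x).$$
The same holds with the initial points prescribed instead of the final ones.
\end{Lem}

\begin{proof}
Fix $\e\in(0,1]$ and $\rho\geq b+1+\max|x|$, and take $\mu$, $g$ and $\beta\leq\e$ from (a3). Let $\psi$ be a $(\Lambda,\beta)$-well, where $\Lambda=2\int_a^b|H^*(t,x,\dot x)|\,dt+1+\Phi$. Put $P(t,y)=\nabla\psi(y-x(t))$.

For large $n$ we have $|z_n-x(b_n)|<\beta/2$. Run a $P$-extremal $y_n$ of $H_n$ backward from $(b_n,z_n)$. Stop it when $|y_n-x|$ reaches $\beta/2$ or when time $a$ is reached, and call the stopping time $a_n$. Since $\frac{d}{dt}\psi(y_n-x)=\langle P,\dot y_n-\dot x\rangle$, formula \eqref{extr} gives
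\begin{multline}\label{aim}
J_n(y_n)+\psi(y_n(a_n)-x(a_n))\\
=\psi(z_n-x(b_n))+\int_{a_n}^{b_n}\big[\langle P(t,y_n),\dot x\rangle-H_n(t,y_n,P(t,y_n))\big]dt.
\end{multline}
By \eqref{extr} and (c1) the $y_n$ are equicontinuous. Consider any subsequence along which $a_n\to a'$ and $y_n\to y$ uniformly. Then $|y-x|\leq\beta/2$ on $[a',b]$. By (c1) and (c2), the right-hand side of \eqref{aim} tends to
$$\int_{a'}^b\big[\langle P(t,y),\dot x\rangle-H(t,y,P(t,y))\big]dt\leq\mu J_{a'}^b(x)+\e\leq\Lambda-\Phi,$$
where we used \eqref{well} and \eqref{dual}. As $J_n(y_n)\geq-\Phi$, it follows that $\limsup\psi(y_n(a_n)-x(a_n))\leq\Lambda$. By \eqref{well}, for large $n$ the distance $\beta/2$ is not reached, and so $a_n=a$. Thus $|y_n-x|\leq\e$ on $[a,b_n]$ and $\limsup J_n(y_n)\leq\mu J_a^b(x)+\e$. A diagonal choice as $\e\to0$ proves the first assertion. For the second, run a $(-P)$-extremal forward; the computation is the same.
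\end{proof}

We finish the section with the case $\Omega=[0,\infty)\times A$. For $z\in\bd A$, let $\mathcal N_{z,\eta}$ be the nonempty set of unit limiting normals to $A$ at points of $A\cap\B(z,\eta)$.
\begin{enumerate}[leftmargin=20mm]
\item[\textbf{(OPC)$^*$}] For all $z\in\bd A$ and $\rho>0$ there are $\eta>0$ and $r\in(0,1]$ with the following property. For almost all $t\in[0,\rho]$, all $y\in A\cap\B(z,\eta)$ and all $v\in\D H^*(t,y,\cdot)$ with $\inf_{\nu\in\mathcal N_{z,\eta}}\langle\nu,v\rangle\leq0$, there is $w\in\D H^*(t,y,\cdot)$, $w\neq v$, such that $\langle\nu,w-v\rangle\geq r|w-v|$ for all $\nu\in\mathcal N_{z,\eta}$.
\end{enumerate}
This follows from $\tn{(OPC)}_H$ of \cite{MP}. Indeed, with $\eta$ equal to half of the radius used there, $\mathcal N_{z,\eta}$ is contained in the set of normals attached there to $y$. For those normals $\tn{(OPC)}_H$ provides $w$ with $\langle\nu,w-v\rangle$ bounded below by a positive constant and $|w-v|$ bounded above.

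\begin{Prop}\label{push}
Let $\Omega=[0,\infty)\times A$ and assume $\tn{(a)}_H$, \tn{(LR)} and \tn{(OPC)}$^*$. For every feasible trajectory $x$ on $[a,b]$ and every $\e>0$ there is a trajectory $y$ with
$$y([a,b))\subset\inte A,\quad y(b)=x(b),\quad|y(a)-x(a)|\leq\e,\quad J_a^b(y)\leq J_a^b(x)+\e.$$
\end{Prop}

\begin{proof}
Fix $\rho\geq b+2+\max|x|$ and take $k,\kappa$ from (LR). In the first two steps $z\in\bd A$ is a point of $x([a,b])$, the numbers $\eta\leq1$ and $r$ come from (OPC)$^*$, and $\mathcal N=\mathcal N_{z,\eta}$.

\emph{Step 1.} We claim that
\begin{equation}\label{cone}
\xi\in A\cap\B(z,\eta/4),\quad|d|\leq\eta/4,\quad\sup\nolimits_{\nu\in\mathcal N}\langle\nu,d\rangle<0\quad\Longrightarrow\quad\xi+d\in\inte A.
\end{equation}
For $d'$ close to $d$, consider the Lipschitz function $\lambda\mapsto\dist(\xi+\lambda d',A)$ on $[0,1]$. The nearest points in $A$ lie in $\B(z,\eta)$. So wherever this function is positive and differentiable, its derivative is at most $\langle\nu,d'\rangle<0$ for some $\nu\in\mathcal N$. It vanishes at $0$, hence everywhere. Thus $\xi+d'\in A$ for all $d'$ close to $d$.

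\emph{Step 2.} Let $\tilde x:[\sigma,s']\to A\cap\B(z,\eta/8)$ be a trajectory, where $s'\leq b$. Put $u=(\dot{\tilde x},H^*(t,\tilde x,\dot{\tilde x}))$ and $K_{\tilde x}=k+\kappa(|u|+1)$, and assume that $\int_\sigma^{s'}K_{\tilde x}\leq r/4$. Let $S$ be the set of times at which $\inf_{\nu\in\mathcal N}\langle\nu,\dot{\tilde x}\rangle\leq0$.

By (OPC)$^*$, the convexity of $E(t,\tilde x(t))$ and Aumann's measurable selection theorem \cite[Thm. III.22]{CV}, there is a measurable $e=(d,\zeta)$, with values in $\R^N\times\R$ and vanishing outside $S$, such that almost everywhere on $S$
$$u+e\in E(t,\tilde x),\quad|e|\leq1,\quad d\neq0,\quad\langle\nu,d\rangle\geq r|d|\ \ \tn{for all}\ \nu\in\mathcal N.$$
For small $\theta>0$ let $(f,l)(t,y)$ be the projection of $u(t)+\theta e(t)$ onto $E(t,y)$. It is measurable in $t$ and continuous in $y$, by \cite[Chap. 14, Thm. 11.34, Prop. 4.9]{RW}. Since $u+\theta e\in E(t,\tilde x)$, condition (LR) gives
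\begin{equation}\label{proj}
|(f,l)(t,y)-u(t)-\theta e(t)|\leq K_{\tilde x}(t)|y-\tilde x(t)|\qquad\tn{for}\ |y|\leq\rho.
\end{equation}
Solve $\dot y=f(t,y)$ backward from $y(s')=\tilde x(s')$, call a solution $y_\theta$, and put $\Gamma(t)=\int_t^{s'}|d|$. By \eqref{proj} we have $\max_{[t,s']}|y_\theta-\tilde x|\leq2\theta\Gamma(t)$. So $y_\theta$ exists on $[\sigma,s']$ and tends to $\tilde x$ as $\theta\to0$. Moreover, $J_\sigma^{s'}(y_\theta)\leq\int_\sigma^{s'}l(t,y_\theta)\,dt\leq J_\sigma^{s'}(\tilde x)+O(\theta)$.

We show that $y_\theta(t)\in\inte A$ for $t\in[\sigma,s')$. If $\Gamma(t)>0$, then for all $\nu\in\mathcal N$
$$\langle\nu,y_\theta(t)-\tilde x(t)\rangle\leq-\theta r\Gamma(t)+\tfrac r4\cdot2\theta\Gamma(t)<0,$$
and \eqref{cone} applies with $\xi=\tilde x(t)$. If $\Gamma(t)=0$, then $y_\theta(t)=\tilde x(t)$ and $S\cap[t,s']$ is null. Hence $\sup_{\nu}\langle\nu,\tilde x(t)-\tilde x(s')\rangle\leq-\int_t^{s'}\inf_\nu\langle\nu,\dot{\tilde x}\rangle<0$, and \eqref{cone} applies with $\xi=\tilde x(s')$.

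\emph{Step 3.} Call $s\in[a,b]$ \emph{good} if, for every $\e>0$, there is a trajectory $\tilde x$ on $[a,b]$ with $\tilde x([a,s))\subset\inte A$, $\tilde x=x$ on $[s,b]$, $|\tilde x(a)-x(a)|<\e$ and $J_a^b(\tilde x)<J_a^b(x)+\e$. The point $a$ is good. Let $\tau$ be the supremum of the good points, $z=x(\tau)$ and $I=[\tau-\delta,\tau+\delta]\cap[a,b]$. It suffices to show that $s'=\max I$ is good for some $\delta>0$, since then $s'=\tau=b$.

If $z\in\inte A$, choose $\delta$ with $x(I)\subset\inte A$. A trajectory associated with a good point of $I$ then serves for $s'$ as well.

If $z\in\bd A$, choose $\delta$ with $x(I)\subset\B(z,\eta/9)$ and $\int_IK_x<r/4$. Take a good $s\in I$ and, for a given $\e$, an associated $\tilde x$. Put $\sigma=a$ if $s=a$. Otherwise choose $\sigma\in(a,s)$ so close to $s$ that Step 2 applies to $\tilde x$ on $[\sigma,s']$. Replace $\tilde x$ by $y_\theta$ on $[\sigma,s']$. If $\sigma>a$, then $\tilde x$ is interior on $[a,\sigma]$. By Lemma \ref{track}, along a sequence $\theta\to0$ we can replace it there by interior trajectories ending at $y_\theta(\sigma)$, with vanishing errors in position and in the upper bound for the cost. Hence $s'$ is good.
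\end{proof}

\section{Hamilton-Jacobi-Bellman equation}\label{s4}

\noindent We begin with the value function \eqref{value}, which satisfies $V(t,x)\geq-\int_t^\infty\phi$. We denote by $V_n$ the value function of $(H_n,\Omega_n)$.

\begin{Prop}\label{lsc}
If $H_n\rightharpoonup H$, $\Omega_n\to\Omega$ and $(t_n,z_n)\to(t,z)$, then $\liminf V_n(t_n,z_n)\geq V(t,z)$. The function $V$ is lower semicontinuous, and the infimum in \eqref{value} is attained on $\D V$.
\end{Prop}

\begin{proof}
We may assume that $V_n(t_n,z_n)$ tends to a finite limit $\eta$. Take admissible curves $x_n$ starting at $(t_n,z_n)$ whose costs tend to $\eta$. By Lemma \ref{comp} and a diagonal argument, a subsequence converges locally uniformly to a curve $x$ with $J_t^j(x)\leq\eta+\int_j^\infty\phi$ for all integers $j>t$. Its graph lies in $\Omega$ and $x(t)=z$. Letting $j\to\infty$, we see that its cost is at most $\eta$. The remaining assertions are the case $(H_n,\Omega_n)\equiv(H,\Omega)$.
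\end{proof}

\begin{Def}\label{sol}
A lower semicontinuous function $W:\Omega\to\R\cup\{+\infty\}$ is a \emph{weak solution} of \eqref{hjb} if it has the following two properties.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(w1)}] There is a set $C\subset(0,\infty)$ of full measure such that, for $(t,x)\in\D W$ with $t\in C$ and for $(p_t,p_x)\in\partial W(t,x)$,
$$-p_t+H(t,x,-p_x)\geq0,\quad\tn{with equality if}\ (t,x)\in\inte\Omega.$$
\item[\textbf{(w2)}] For all $\rho\geq1$, $\e>0$ and compact $Q\subset\inte\Omega$ there is $\delta>0$ such that the following holds. Take finitely many points $(t_i,x_i)$ with $t_i,|x_i|,W(t_i,x_i)\leq\rho$, and times $s_i\in[0,\rho]$. Suppose that the intervals with endpoints $t_i,s_i$ do not overlap, that $\sum|s_i-t_i|<\delta$, and that $(t_i,x_i)\in Q$ whenever $s_i<t_i$. Then there are $y_i\in\B(x_i,\e)$ with
$$\sum\nolimits_i\big[W(s_i,y_i)+\rho|y_i-x_i|-W(t_i,x_i)\big]^+\leq\e.$$
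\end{enumerate}
A \emph{solution of the problem} \eqref{hjb}--\eqref{term} is a weak solution that is bounded below, satisfies \eqref{term}, and has $\D V(t,\cdot)\subset\D W(t,\cdot)$ for all large $t$.
\end{Def}

The inclusion of domains is imposed in \cite{BF,MP} too. Those papers require, besides (w1), conditions on the horizontal normals to $\E W$ and the local absolute continuity of $t\rightsquigarrow\E W(t,\cdot)$. The latter implies (w2). Indeed, the points $(x_i,W(t_i,x_i))$ lie in a compact set depending only on $\rho$. So for small $\delta$ their distances to the sets $\E W(s_i,\cdot)$ have sum less than $\e/(1+\rho)$, and the nearest points provide the $y_i$.

\begin{Th}\label{dpp}
Assume $\tn{(a)}_H$, and let $W:\Omega\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below. Then $W$ is a weak solution of \eqref{hjb} if and only if both of the following hold:
\begin{enumerate}[leftmargin=14mm]
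\item[\tn{\textbf{(P1)}}] for all $(a,x_0)\in\D W$ and $b>a$ there is a feasible trajectory $x$ with $x(a)=x_0$ and $J_a^b(x)+W(b,x(b))\leq W(a,x_0)$;
\item[\tn{\textbf{(P2)}}] $W(a,x(a))\leq J_a^b(x)+W(b,x(b))$ for every interior trajectory $x$ on $[a,b]$.
\end{enumerate}
If $|v|\leq c(t)(1+|x|)$ for all $v\in\D H^*(t,x,\cdot)$, then every weak solution, bounded below or not, satisfies \tn{(P1)} and \tn{(P2)}.
\end{Th}

\begin{proof}
\emph{Step 1: a weak solution satisfies} (P1). Put $M=W(a,x_0)+3$. By \eqref{bound} there is $\rho\geq b$ such that $|x(\cdot)|\leq\rho-2$ for every trajectory on $[a,t]\subset[a,b]$ with $x(a)=x_0$ and $J_a^t(x)\leq2(M-\inf W)$. Under the last assumption of the theorem, Gronwall's lemma gives such a $\rho$ with no restriction on the cost. The global lower bound of $W$ is not used again in Steps 1 and 2. Let $w_0$ be the minimum of $W$ on $[a,b]\times\rho\B$.

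Fix $j\in\N$. Take $\mu,\beta,g$ from (a3) with $\e=1/j$, and decrease $\beta$ so that $\beta\leq1/j$ and $j\beta(b-a)\leq1/j$. Let $\psi$ be an $(M+\Phi-w_0,\beta)$-well, with Lipschitz constant $\ell$, and let $d_\Omega$ be the distance to $\Omega$. For $t\in[a,b]$ define
$$m(t)=\inf\Big\{\frac1\mu J_a^t(x)+j\int_a^td_\Omega(s,x(s))\,ds+\psi(y-x(t))+W(t,y)\Big\},$$
the infimum being taken over $y\in\rho\B$ and over all trajectories $x$, feasible or not, with $x(a)=x_0$. Then $m\geq w_0-\Phi$ and $m(a)\leq W(a,x_0)$. Every pair $(x,y)$ giving a value less than $M$ satisfies
\begin{equation}\label{apr}
\begin{gathered}
J_a^t(x)\leq2(M-w_0),\qquad|x(\cdot)|\leq\rho-2,\\
|y-x(t)|<\beta/2,\qquad W(t,y)<M+\Phi.
\end{gathered}
\end{equation}
By Lemma \ref{comp}, the infimum is attained whenever $m(t)<M$.

Let $m(t)<M$, let $(x,y)$ be a minimizer, and let $s>t$ be close to $t$. Prolong $x$ to $[a,s]$ by a $0$-extremal. By \eqref{extr}, for every $y'\in\B(y,1)$,
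$$m(s)-m(t)\leq W(s,y')+\ell|y'-y|-W(t,y)+C_j\int_t^s(1+h_{\rho+1}).$$
Neither $C_j$ nor the admissible size of $s-t$ depends on $t$. So (w2) gives condition (i) of Lemma \ref{real}.

Suppose now in addition that $t\in C\cap(a,b)$ is regular and that $m'(t)$ exists. Put $z=x(t)$ and $p=\nabla\psi(y-z)$. This time prolong $x$ beyond $t$ by a $\mu p$-extremal. For $(s,y')$ near $(t,y)$, the pair $(x|_{[a,s]},y')$ competes in $m(s)$. Therefore
\begin{align*}
W(s,y')-W(t,y)\geq{}&\big(m'(t)-jd_\Omega(t,z)\big)(s-t)-\langle p,y'-y\rangle\\
&+\tfrac1\mu\big[\langle\mu p,x(s)-z\rangle-J_t^s(x)\big]\\
&-o\big(|s-t|+|y'-y|+|x(s)-z|\big).
\end{align*}
For $s>t$, Lemma \ref{leb}(ii) shows that $|x(s)-z|=O(s-t)$ and that the square bracket equals $(s-t)H(t,z,\mu p)+o(s-t)$. For $s<t$ and any $\e'>0$, Lemma \ref{leb}(i) shows that near $t$ the square bracket is at least
$$(s-t)H(t,z,\mu p)-\e'|s-t|+\theta|x(s)-z|,$$
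and the last term absorbs $o(|x(s)-z|)$. Consequently
$$\big(m'(t)-jd_\Omega(t,z)+\tfrac1\mu H(t,z,\mu p),\,-p\big)\in\partial W(t,y).$$
By (w1), \eqref{well}, \eqref{apr} and (a3),
$$m'(t)\leq jd_\Omega(t,z)+H(t,y,p)-\tfrac1\mu H(t,z,\mu p)\leq j\beta+g(t).$$
Lemma \ref{real} now yields $m(b)\leq W(a,x_0)+2/j$.

Let $(x_j,y_j)$ be a minimizer for $m(b)$ and let $j\to\infty$. Then $\mu\to1$, $|y_j-x_j(b)|\to0$ and $\int_a^bd_\Omega(s,x_j)\,ds\to0$. By \eqref{apr} and Lemma \ref{comp}, a subsequence of $x_j$ converges to a feasible trajectory. Since $W$ is lower semicontinuous, this trajectory satisfies (P1).

\emph{Step 2: a weak solution satisfies} (P2). We may assume $W(b,x(b))<\infty$. Choose $r\in(0,1]$ such that
$$Q=\{(t,y)\mid t\in[a,b],\ |y-x(t)|\leq r\}\subset\inte\Omega.$$
Put $w_0=\min_QW$ and $M=W(b,x(b))+2\int_a^b|H^*(t,x,\dot x)|\,dt+2$. For $\e\in(0,1]$ and $\rho=b+1+\max|x|$, take $\mu$, $g$ and $\beta\leq\min\{r,\e\}$ from (a3). Let $\psi$ be an $(M-w_0,\beta)$-well with Lipschitz constant $\ell$, and put
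$$m(t)=\min\{W(t,y)+\psi(y-x(t))\mid y\in\B(x(t),r)\}.$$
If $m(t)<M$, a minimizer $y$ satisfies $W(t,y)<M$ and $|y-x(t)|<\beta/2$. For $y'\in\B(y,r/4)$ and $s<t$ with $|x(s)-x(t)|\leq r/4$ we then have
$$m(s)-m(t)\leq W(s,y')+\ell|y'-y|-W(t,y)+\ell|x(s)-x(t)|.$$
By (w2), condition (i) of Lemma \ref{real} holds in reversed time.

Suppose also that $t\in C\cap(a,b)$ and that $m$ and $x$ are differentiable at $t$. The function $m(s)-\psi(y'-x(s))$ of $(s,y')$ touches $W$ from below at $(t,y)$. Hence $(m'(t)+\langle p,\dot x(t)\rangle,-p)\in\partial W(t,y)$, where $p=\nabla\psi(y-x(t))$. The equality in (w1) and \eqref{dual} give
$$-m'(t)=\langle p,\dot x(t)\rangle-H(t,y,p)\leq\mu H^*(t,x(t),\dot x(t))+g(t).$$
By Lemma \ref{real} in reversed time, $m(a)\leq W(b,x(b))+\mu J_a^b(x)+\e$. The same bound holds for $W(a,y)$ at some $y\in\B(x(a),\e)$. Letting $\e\to0$ proves (P2).

\emph{Step 3:} (P1) \emph{and} (P2) \emph{imply} (w2). If $s_i>t_i$, take a trajectory $x$ on $[t_i,s_i]$ from (P1), starting at $x_i$, and put $y_i=x(s_i)$. Its cost is at most $\eta=\rho-\inf W$. By \eqref{bound} it stays in $R\B$ for some $R\geq\max\{\rho,2\eta/\e\}$ independent of $i$. Then \eqref{coer} and (P1) give
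$$|y_i-x_i|\leq\frac\e2+\int_{t_i}^{s_i}h_R,\qquad W(s_i,y_i)+\rho|y_i-x_i|-W(t_i,x_i)\leq\int_{t_i}^{s_i}h_R.$$
If $s_i<t_i$, let $y_i$ be the position at time $s_i$ of a backward $0$-extremal from $(t_i,x_i)\in Q$. For small $\delta$ this extremal is interior. By (P2) and \eqref{extr}, both quantities just estimated are at most $(1+2\rho)\int_{s_i}^{t_i}h_{\rho+2}$. The absolute continuity of the integral gives (w2).

\emph{Step 4:} (P1) \emph{and} (P2) \emph{imply} (w1). Let $t$ be regular and $(p_t,p_x)\in\partial W(t,z)$. For $s>t$, take a trajectory $x^s$ on $[t,s]$ from (P1), starting at $z$, and put $\Delta=x^s(s)-z$. The costs are bounded above, so $\max|x^s-z|\to0$ as $s\downarrow t$, by \eqref{coer} and \eqref{bound}. For every $\e>0$, Lemma \ref{leb}(i) with $p=-p_x$ gives
\begin{align*}
0&\geq J_t^s(x^s)+p_t(s-t)+\langle p_x,\Delta\rangle-o(s-t+|\Delta|)\\
&\geq\big(p_t-H(t,z,-p_x)-\e\big)(s-t)+\theta|\Delta|-o(s-t+|\Delta|).
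\end{align*}
Thus $p_t\leq H(t,z,-p_x)$.

If $(t,z)\in\inte\Omega$, let $x$ be a backward $(-p_x)$-extremal from $(t,z)$. By (P2) and Lemma \ref{leb}(ii), as $s\uparrow t$,
$$W(s,x(s))-W(t,z)\leq\langle p_x,x(s)-z\rangle+(s-t)H(t,z,-p_x)+o(t-s).$$
The left-hand side is at least $p_t(s-t)+\langle p_x,x(s)-z\rangle-o(t-s)$. Hence $p_t\geq H(t,z,-p_x)$.
\end{proof}

Uniqueness is governed by the following condition of interior approximation.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(IA)}] For all $(t_0,x_0)\in\D V$, $\e>0$ and $T>0$ there is an interior trajectory $y$ on an interval $[a,b]$ with $b>\max\{a,T\}$ such that
$$|(a,y(a))-(t_0,x_0)|\leq\e,\quad(b,y(b))\in\D V,\quad J_a^b(y)\leq V(t_0,x_0)+\e.$$
\end{enumerate}

\begin{Th}\label{uniq}
Assume $\tn{(a)}_H$ and let $\Omega$ be closed. Then $V$ is a weak solution of \eqref{hjb}. The problem \eqref{hjb}--\eqref{term} has a solution if and only if $V$ satisfies \eqref{term}, and then $V$ is the smallest solution. If \tn{(IA)} holds, every solution equals $V$.
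\end{Th}

\begin{proof}
Optimal trajectories give (P1) for $V$, and concatenation gives the inequality in (P2) for all feasible trajectories. By Theorem \ref{dpp}, $V$ is a weak solution.

Let $W$ solve the problem and let $(a,x_0)\in\D W$. Iterating (P1), we obtain a feasible $x$ on $[a,\infty)$ with $x(a)=x_0$ and
$$J_a^{a+i}(x)+W(a+i,x(a+i))\leq W(a,x_0)\quad\tn{for all}\ i\in\N.$$
By \eqref{term} we get $V(a,x_0)\leq W(a,x_0)$. Thus $-\int_t^\infty\phi\leq V(t,\cdot)\leq W(t,\cdot)$, and the inclusion of domains shows that $V$ satisfies \eqref{term}.

Finally, assume (IA), and let $(t_0,x_0)\in\D V$ and $\e>0$. Choose $T$ such that $W(b,\cdot)\leq\e$ on $\D V(b,\cdot)$ for $b>T$. For $y$ from (IA), property (P2) gives $W(a,y(a))\leq V(t_0,x_0)+2\e$. Since $W$ is lower semicontinuous, $W(t_0,x_0)\leq V(t_0,x_0)$.
\end{proof}

We call $\Omega$ \emph{backward invariant} for $H$ if every trajectory $x$ on $[a,b]$ with $(b,x(b))\in\Omega$ is feasible.

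\begin{Prop}\label{suff}
Let $\Omega=[0,\infty)\times A$ and assume $\tn{(a)}_H$. Then \tn{(IA)} holds in each of the following cases:
\begin{enumerate}[label=\tn{\textbf{(\roman*)}}]
\item \tn{(LR)} and \tn{(OPC)}$^*$ are satisfied;
\item $A=\cl\inte A$, the set $\Omega$ is backward invariant, and $V$ is finite on $\Omega$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $x$ be optimal at $(t_0,x_0)\in\D V$. Choose $b>\max\{t_0,T\}$ with $\int_b^\infty\phi\leq\e/2$.

In case (i), modify $x$ on $[t_0,b+1]$ by Proposition \ref{push}, with $\e/2$ in place of $\e$. We obtain an admissible curve on $[t_0,\infty)$ of cost at most $V(t_0,x_0)+\e/2$. Its restriction to $[t_0,b]$ satisfies (IA).

In case (ii), we have $J_{t_0}^b(x)\leq V(t_0,x_0)+\e/2$. Choose $z_i\in\inte A$ tending to $x(b)$, and let $y_i$ be trajectories on $[t_0,b]$ ending at $z_i$, given by Lemma \ref{track}. It suffices to show that they are interior. Suppose that $y_i(s)\notin\inte A$ for some $s<b$. Then $y_i(s)$ is a limit of points outside $A$. By the second part of Lemma \ref{track}, some trajectory starts outside $A$ at time $s$ and ends so close to $z_i$ that it ends in $A$. This contradicts backward invariance.
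\end{proof}

\begin{Rem}\label{rem1}
Assume $\tn{(h)}''_H$, and let $W$ satisfy the hypotheses on $W$ in \cite[Thm. 4.7]{MP} together with statement (ii) there. Then $W$ is a weak solution in our sense. By the last part of Theorem \ref{dpp} it satisfies (P1), and so $W\geq-\Phi$ by \eqref{term}. Hence $W$ solves the problem in the sense of Definition \ref{sol}. Under $\tn{(OPC)}_H$, Propositions \ref{hyp} and \ref{suff} and Theorem \ref{uniq} give $W=V$. This recovers the uniqueness assertion of \cite[Thm. 4.7]{MP}, and shows that it does not need the conditions on horizontal normals. Under $\tn{(a)}_H$ alone we do not claim that $V$ satisfies those conditions, or that its epigraph is absolutely continuous.

The limit problem in \cite[Ex. 5.13]{MP} violates $\tn{(OPC)}_H$, and its uniqueness was left undecided. There $A=(-\infty,0]$ is backward invariant, and $V$ is finite and satisfies \eqref{term}. By Proposition \ref{suff}(ii), the solution is unique.
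\end{Rem}

\section{Stability of solutions}\label{s5}

\noindent We first show that the equation passes to the limit with no condition at the boundary. We shall use the following consequence of $\Omega_n\to\Omega$. If $x$ is interior for $\Omega$, then the trajectories $y_n$ of Lemma \ref{track} are interior for $\Omega_n$ when $n$ is large. Indeed, a compact neighbourhood of the graph of $x$ is eventually contained in $\Omega_n$.

\begin{Prop}\label{closed}
Assume $\tn{(a)}_H$, $H_n\rightharpoonup H$ and $\Omega_n\to\Omega$. Let $W_n$ be weak solutions for $(H_n,\Omega_n)$ with a common lower bound. If $W_n$ epi-converges to $W$, then $W$ is a weak solution for $(H,\Omega)$.
\end{Prop}

\begin{proof}
The function $W$ is lower semicontinuous, bounded below, and equal to $+\infty$ outside $\Omega$. We verify the two conditions of Theorem \ref{dpp}.

Let $(a,x_0)\in\D W$ and $b>a$. Choose $(a_n,z_n)\to(a,x_0)$ with $W_n(a_n,z_n)\to W(a,x_0)$. By (P1) there are feasible trajectories $x_n$ on $[a_n,b]$, starting at $z_n$, with $J_n(x_n)+W_n(b,x_n(b))\leq W_n(a_n,z_n)$. Their costs are bounded. A limit given by Lemma \ref{comp} is feasible and satisfies (P1) for $W$.

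Let $x$ be interior on $[a,b]$, with $a<b$ and $W(b,x(b))<\infty$. Choose $(b_n,z_n)\to(b,x(b))$ with $W_n(b_n,z_n)\to W(b,x(b))$, and take $y_n$ from Lemma \ref{track}. For large $n$ we have $W_n(a,y_n(a))\leq J_n(y_n)+W_n(b_n,z_n)$. In the limit this gives (P2).
\end{proof}

Two conditions describe the compatibility of a sequence $W_n$ with the terminal condition. They correspond to \eqref{term} and to the inclusion of domains in Definition \ref{sol}.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(UV)}] For all $\rho,\e>0$ there is $T$ such that, for every $n$, we have $W_n(b,y(b))\leq\e$ whenever $y$ is a feasible trajectory for $(H_n,\Omega_n)$ on $[a,b]$ with $a\leq\rho$, $|y(a)|\leq\rho$, $b\geq T$ and $(b,y(b))\in\D W_n$.
\item[\textbf{(DC)}] There is $T_0$ such that every $(t,z)\in\D V$ with $t\geq T_0$ is the limit of a sequence $(t_n,z_n)\in\D W_n$.
\end{enumerate}
Condition (UV) holds in particular when the $W_n$ satisfy \eqref{term} uniformly in $n$.

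\begin{Th}\label{stab}
Assume $\tn{(a)}_H$, $H_n\rightharpoonup H$ and $\Omega_n\to\Omega$. For each $n$, let $W_n$ be either $V_n$ or a solution of the problem \eqref{hjb}--\eqref{term} for $(H_n,\Omega_n)$. Assume \tn{(UV)} and one of the following:
\begin{enumerate}[label=\tn{\textbf{(\alph*)}}]
\item the limit problem satisfies \tn{(IA)};
\item for every $n$, $W_n=V_n$ and $\Omega_n$ is backward invariant for $H_n$.
\end{enumerate}
Then $W_n$ epi-converges to $V$ if and only if \tn{(DC)} holds.
\end{Th}

\begin{proof}
Epi-convergence implies (DC) by definition. Assume (DC). By Theorem \ref{uniq} we have $W_n\geq V_n$, so Proposition \ref{lsc} gives the lower inequality. It remains to prove that the upper epi-limit $U$ of $W_n$ satisfies $U\leq V$.

Fix $(t_0,x_0)\in\D V$ and $\e\in(0,1]$. Take $T\geq T_0$ from (UV) with $\rho=t_0+|x_0|+2$. In case (a), let $y$ on $[a,b]$ be given by (IA). In case (b), put $a=t_0$ and let $y$ be the restriction of an optimal trajectory to $[a,b]$, where $b>\max\{a,T\}$ and $\int_b^\infty\phi\leq\e$. In both cases $(b,y(b))\in\D V$ and $J_a^b(y)\leq V(t_0,x_0)+\e$.

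By (DC) there are $(b_n,z_n)\in\D W_n$ tending to $(b,y(b))$. Let $y_n$ be the trajectories of Lemma \ref{track} ending at these points. For large $n$,
$$W_n(a,y_n(a))\leq J_n(y_n)+W_n(b_n,z_n)\leq J_n(y_n)+\e.$$
In case (a) the first inequality is (P2), because $y_n$ is interior for $\Omega_n$. In case (b) it follows by concatenation, because $y_n$ is feasible. The second inequality is (UV). Hence $U(a,y(a))\leq V(t_0,x_0)+2\e$. Since $U$ is lower semicontinuous, letting $\e\to0$ gives $U(t_0,x_0)\leq V(t_0,x_0)$.
\end{proof}

\begin{Rem}
Under the assumptions of \cite[Thm. 5.12]{MP}, the functions $H_n(t,x,0)$ have a common integrable majorant, and $|H_n|\leq c(t)(1+|x|)(1+|p|)$ with a common locally integrable $c$. So $H_n\rightharpoonup H$ by dominated convergence. By \cite[Prop. 5.3]{MP}, the set $[0,\infty)\times A$ is viable and backward invariant for each $H_n$. By \cite[Def. 5.7]{MP}, the running costs of all admissible curves starting in a fixed ball have a common integrable majorant. This gives (UV), and shows that $V_n$ is finite on $[0,\infty)\times A$, which gives (DC). Thus case (b) contains that theorem, with epi-convergence in the conclusion. The convergence of the auxiliary functions $\lambda_n$ assumed there is not needed. Case (a) applies to every limit problem satisfying $\tn{(h)}''_H$ and $\tn{(OPC)}_H$, with no invariance at all.
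\end{Rem}

We can now prove the main result.

\begin{Th}\label{main}
Assume $\tn{(a)}_H$, let $\Omega\subset[0,\infty)\times\R^N$ be closed, and suppose that $V$ satisfies \eqref{term}. The following statements are equivalent:
\begin{enumerate}[label=\tn{\textbf{(\roman*)}}]
\item $V$ is the only solution of the problem \eqref{hjb}--\eqref{term} in the sense of Definition \ref{sol};
\item whenever $H_n\rightharpoonup H$, $\Omega_n\to\Omega$ and the value functions $V_n$ satisfy \tn{(UV)} and \tn{(DC)}, the sequence $V_n$ epi-converges to $V$;
\item condition \tn{(IA)} holds.
\end{enumerate}
In particular, all three are true in both cases of Proposition \ref{suff}.
\end{Th}

\begin{proof}
By Theorems \ref{uniq} and \ref{stab}, (iii) implies (i) and (ii). Suppose that (IA) fails for some $(t_0,x_0)\in\D V$, $\e$ and $T$. We construct one perturbation that disproves both (i) and (ii).

Fix $b>\max\{T,t_0+\e\}$ with $\int_b^\infty\phi\leq\e/2$. Let $K_n$ be an increasing sequence of compact, possibly empty, subsets of $\inte\Omega$ such that every compact subset of $\inte\Omega$ lies in some $K_n$. Put
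$$H_n=H,\qquad\Omega_n=K_n\cup\{(t,x)\in\Omega\mid t\geq b\}.$$
Then $\Omega_n\to\Omega$ and $V_n\geq V_{n+1}\geq V$, with $V_n=V$ for $t\geq b$. In particular (UV) and (DC) hold. The sequence $V_n$ epi-converges to the lower semicontinuous envelope $W$ of $\inf_nV_n$. We have $W\geq V$, and $W=V$ for $t\geq b$. By Theorem \ref{uniq} and Proposition \ref{closed}, $W$ is a weak solution. Hence it solves the problem \eqref{hjb}--\eqref{term}.

Let $(a,\xi)\in\D V_n$ satisfy $|(a,\xi)-(t_0,x_0)|\leq\e$, and let $y$ be optimal for $V_n$ at $(a,\xi)$. The graph of $y$ over $[a,b)$ lies in the compact set $K_n$, so $y$ is interior for $\Omega$ on $[a,b]$. Also $(b,y(b))\in\D V$. Since (IA) fails, $J_a^b(y)>V(t_0,x_0)+\e$, and therefore $V_n(a,\xi)\geq V(t_0,x_0)+\e/2$. It follows that $W(t_0,x_0)\geq V(t_0,x_0)+\e/2$. So $W$ is a second solution, and $V_n$ does not epi-converge to $V$.
\end{proof}

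The first example below has quadratic growth and no pointwise convergence in time. The second shows that (DC) cannot be omitted, even within the class of \cite{MP}. In the third, all statements of Theorem \ref{main} fail.

\begin{Ex}
Let $\Omega_n=\Omega=[0,\infty)\times A$, where $A$ is the closure of a bounded Lipschitz domain. Let $l:\R^N\to\R$ and $\sigma:\R^N\to\R^{N\times N}$ be bounded and Lipschitz, with $\sigma(x)$ invertible. Let $\alpha\geq0$ be continuous, nonconstant and periodic with mean $1$. Put
$$H_n(t,x,p)=\tfrac12\,\alpha(nt)\,e^{t}\,|\sigma(x)^{\top}p|^2-e^{-t}l(x),$$
and define $H$ in the same way with $1$ in place of $\alpha(nt)$. The epigraph of $H_n^*(t,x,\cdot)$ consists of the pairs $(\sqrt{\alpha(nt)}\,\sigma(x)w,\zeta)$ with $w\in\R^N$ and $\zeta\geq e^{-t}(|w|^2/2+l(x))$. For these pairs $|w|\leq1+e^t|\zeta|+\|l\|_\infty$. Keeping $w$ fixed as $x$ varies, we obtain (LR) for $H_n$, and likewise for $H$.

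Since $\alpha(n\,\cdot)$ tends weakly to $1$, we have $H_n\rightharpoonup H$. As $\D H^*(t,x,\cdot)=\R^N$ and the boundary is Lipschitz, (OPC)$^*$ holds for $H$. Constant curves and the bound $H_n^*\geq-e^{-t}\|l\|_\infty$ give $|V_n(t,x)|\leq e^{-t}\|l\|_\infty$ on $\Omega$, and the same holds for $V$. Hence $V$ is the unique solution, and $V_n$ epi-converges to it. Here $H$ does not satisfy $\tn{(h)}''_H$ and $\Omega$ is not backward invariant. If $\alpha$ vanishes on an interval, no $H_n$ satisfies (OPC)$^*$.
\end{Ex}

\begin{Ex}
Let $A=[-2,2]$ and $f(x)=x-\max\{-1,\min\{x,1\}\}$. Put $H=pf(x)$ and $H_n=p\,(f(x)+x/n)$. All these Hamiltonians satisfy $\tn{(h)}''_H$ and $\tn{(OPC)}_H$, and $H_n\to H$ locally uniformly. The value functions vanish on their domains, so (UV) holds and each problem has a unique solution. However, $\D V=[0,\infty)\times[-1,1]$ while $\D V_n=[0,\infty)\times\{0\}$. Thus $V_n$ does not epi-converge to $V$.
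\end{Ex}

\begin{Ex}
Let $A=[-1,0]^2\cup[0,1]^2$ and $H(t,x,p)=|p|+e^{-t}\min\{x_1^+,1\}$. Then $\tn{(h)}''_H$ holds and $-e^{-t}\leq V\leq0$ on $[0,\infty)\times A$. A feasible trajectory from $x_0=(-\frac12,-\frac12)$ can pass through the origin into the second square, so $V(0,x_0)<0$. Interior trajectories starting near $x_0$ remain in the first square and have zero cost. Hence (IA) fails. By Theorem \ref{main}, the problem has a second solution and $V$ is not stable.
\end{Ex}

\begin{thebibliography}{99}

\bibitem{Bar} G. Barles, \emph{A new stability result for viscosity solutions of nonlinear parabolic equations with weak convergence in time}, C. R. Math. Acad. Sci. Paris 343 (2006), 173--178.

\bibitem{BJ} E. N. Barron, R. Jensen, \emph{Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians}, Comm. Partial Differential Equations 15 (1990), 1713--1742.

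\bibitem{Ba} V. Basco, \emph{Representation of weak solutions of convex Hamilton-Jacobi-Bellman equations on infinite horizon}, arXiv:2208.08725.

\bibitem{BF} V. Basco, H. Frankowska, \emph{Hamilton-Jacobi-Bellman equations with time-measurable data and infinite horizon}, NoDEA Nonlinear Differential Equations Appl. 26 (2019), art. 7.

\bibitem{CV} C. Castaing, M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{DL} F. Da Lio, O. Ley, \emph{Uniqueness results for convex Hamilton-Jacobi equations under $p>1$ growth conditions on data}, arXiv:0810.1435.

\bibitem{DF} G. Dal Maso, H. Frankowska, \emph{Uniqueness of solutions to Hamilton-Jacobi equations arising in the calculus of variations}, arXiv:math/0006015.

\bibitem{De} K. Deimling, \emph{Multivalued Differential Equations}, de Gruyter, 1992.

\bibitem{F} H. Frankowska, \emph{Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations}, SIAM J. Control Optim. 31 (1993), 257--272.

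\bibitem{FM} H. Frankowska, M. Mazzola, \emph{Discontinuous solutions of Hamilton-Jacobi-Bellman equation under state constraints}, Calc. Var. Partial Differential Equations 46 (2013), 725--747.

\bibitem{FP} H. Frankowska, S. Plaskacz, \emph{Semicontinuous solutions of Hamilton-Jacobi-Bellman equations with degenerate state constraints}, J. Math. Anal. Appl. 251 (2000), 818--838.

\bibitem{FPR} H. Frankowska, S. Plaskacz, T. Rze\.zuchowski, \emph{Measurable viability theorems and the Hamilton-Jacobi-Bellman equation}, J. Differential Equations 116 (1995), 265--305.

\bibitem{G} G. N. Galbraith, \emph{Extended Hamilton-Jacobi characterization of value functions in optimal control}, SIAM J. Control Optim. 39 (2000), 281--305.

\bibitem{KS} N. N. Krasovskii, A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{LR} P. D. Loewen, R. T. Rockafellar, \emph{Optimal control of unbounded differential inclusions}, SIAM J. Control Optim. 32 (1994), 442--470.

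\bibitem{M} A. Misztela, \emph{Reduction of lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations}, arXiv:2108.04905.

\bibitem{MP} A. Misztela, S. Plaskacz, \emph{Stable representations of Hamilton-Jacobi-Bellman equations with infinite horizon}, arXiv:2602.14156.

\bibitem{PQ} S. Plaskacz, M. Quincampoix, \emph{On representation formulas for Hamilton Jacobi's equations related to calculus of variations problems}, Topol. Methods Nonlinear Anal. 20 (2002), 85--118.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Se} H. Sedrakyan, \emph{Stability of solutions to Hamilton-Jacobi equations under state constraints}, J. Optim. Theory Appl. 168 (2016), 63--91.

\bibitem{So} P. Soravia, \emph{Optimality principles and representation formulas for viscosity solutions of Hamilton-Jacobi equations. II. Equations of control problems with state constraints}, Differential Integral Equations 12 (1999), 275--293.

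\end{thebibliography}

\end{document}
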